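# LUCAN: Sharp Asymptotic Limits on Estimating the Observed and Unobserved Components of the Expected Missing Mass

Claude

*Autonomous unpublished manuscript*

## Abstract

The SENECA entropy estimator of McCabe and Huang splits the expected missing mass into an "observed" and an "unobserved" component and estimates each separately. We determine how well any method can carry out this step. For $n$ IID draws from a distribution on at most $k$ labels, with $K=\min(k,n)\to\infty$, the minimax mean-squared error for either component is

$$(1+o(1))\,\frac{\ln K}{4n^2}\,\min\Big(\frac{k\ln K}{4},\,n\Big).$$

For $k\ge n$ this is $(1+o(1))\ln n/(4n)$, although the sum of the components can be estimated with mean-squared error $O(1/n)$. The same formula governs the missing mass of a doubled sample. The lower bound holds even if an oracle reveals the number of unobserved labels, the exact missing mass, and the first $o(\ln K)$ power sums of the unobserved prevalences. With $2\ln K$ power sums, the error falls to $O(K/n^2)$. An explicit estimator, LUCAN, attains the bound with no oracle. These results concern the components, not the final entropy estimate.

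## 1 Introduction

Can a sum be easier to estimate than either of its terms? Does it help to be told how many labels went unseen, and how much probability they carry? Both questions arise from SENECA (McCabe & Huang, 2026). That method writes the expected missing mass as a sum over observed labels plus a sum over unobserved labels. It approximates the first by shrinking empirical frequencies, and the second by giving all unobserved labels the same prevalence. Its authors support these approximations with an "oracle" experiment that supplies the true missing mass and the true number of unobserved labels.

One might hope to improve the method through better shrinkage, a better support size estimate, or a richer model of the unobserved labels. We find the exact asymptotic limit on how accurate such improvements can make the two components in the worst case.

**Our contributions.** Throughout, the loss is squared error, the worst case is over distributions on at most $k$ labels, and $K=\min(k,n)\to\infty$.

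1. We prove a **lower bound with a sharp constant** for both components (Theorem 1). It holds against **an oracle much stronger than SENECA's**, which reveals $o(\ln K)$ power sums of the unobserved prevalences.
2. We construct **LUCAN** (**L**aguerre-smoothed **u**nobserved **c**omponent estim**a**tio**n**), which **attains the bound** given only the sample and $k$ (Theorem 2).
3. We show that $2\ln K$ power sums remove the logarithmic loss (Theorem 3). The oracle therefore **starts to help at order $\ln K$**.
4. We give two distributions on which SENECA's own component estimates are inconsistent, even with oracle inputs (Proposition 1).

## 2 Background

**Missing mass.** Let $\mathcal P_k$ be the set of distributions $P=(p_u)$ on $\{1,\dots,k\}$, where $k=\infty$ is allowed. In an IID sample $X^n$, let $N_u$ be the count of label $u$, let $\Phi_j$ be the number of labels seen $j$ times, and let $U=\{u:p_u>0,\ N_u=0\}$. The missing mass is $M(X^n)=\sum_{u\in U}p_u$, with mean $\bar M_n=\sum_up_u(1-p_u)^n$.

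The Good–Turing estimator is $\Phi_1/n$ (Good, 1953). Its worst-case risk for $M(X^n)$ is asymptotic to $0.608\ldots/n$ (Rajaraman et al., 2017; Acharya et al., 2018). Yi & You (2026) proved that this constant is minimax, even when the list of labels is known.

**The two components.** SENECA starts from $\bar M_n=\mathsf{Obs}+\mathsf{Unobs}$, where

$$\mathsf{Obs}=\sum_{u:N_u>0}p_u(1-p_u)^n,\qquad \mathsf{Unobs}=\sum_{u\in U}p_u(1-p_u)^n .$$

Given a candidate missing mass $m$ and an estimate $\upsilon\ge1$ of $|U|$, it estimates these by

$$(1-m)\sum_{j\ge1}\frac{j\Phi_j}{n}\Big(1-\frac{(1-m)j}{n}\Big)^n\qquad\text{and}\qquad m\Big(1-\frac m\upsilon\Big)^n .\tag{1}$$

It then solves for the $m$ that equals their sum.

**Extrapolating coverage.** Since $\mathbb E[\mathsf{Unobs}]=\bar M_{2n}$, the decomposition implicitly asks what would still be missing if the sample were doubled. Good & Toulmin (1956) studied both the number of new labels and the gain in coverage when a sample is enlarged. Later treatments of coverage include Lijoi et al. (2007) and Chao & Jost (2012).

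The minimax literature has concentrated on the number of new labels. Efron & Thisted (1976) and Orlitsky et al. (2016) smoothed the Good–Toulmin series, the latter using Bessel and Laguerre bounds. Polyanskiy & Wu (2021) found the optimal rates up to logarithms, with an elbow at doubling, and Eriksson (2026) sharpened the logarithms in the upper bound. At doubling, that count is still estimable at the parametric rate. We show that the coverage is not, and we know of no published determination of its minimax risk at this horizon. Our use of Laguerre functions to build hard instances follows Polyanskiy et al. (2017) and Polyanskiy & Wu (2021).

**Oracles and risk.** The *oracle of order $d$* reveals the exact values of

$$S_i=\sum_{u\in U}p_u^{\,i},\qquad i=0,1,\dots,d .$$

Thus $S_0=|U|$ and $S_1=M(X^n)$. SENECA's "Support Only" and "Oracle" experiments have $d=0$ and $d=1$, respectively. For a target $T$, define

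$$R_d(T)=\inf_{\hat T}\sup_{P\in\mathcal P_k}\mathbb E\big(\hat T(X^n,S_0,\dots,S_d)-T\big)^2 ,$$

and let $R(T)$ be the same risk with no oracle. Our targets are

$$\mathcal T=\{\mathsf{Obs},\ \mathsf{Unobs},\ \bar M_{2n},\ M(X^{2n})\}.$$

We write $\|\cdot\|_2$ for the root mean square, $C$ for constants, and

$$K=\min(k,n),\qquad \ell=\ln K,\qquad r=\frac{\ell}{4n^2}\min\Big(\frac{k\ell}{4},n\Big),\qquad \varphi_j(\lambda)=e^{-\lambda}\frac{\lambda^j}{j!}.$$

Limits are taken along any sequence $(n,k)$ with $K\to\infty$. Note that $K/n^2=o(r)$.

## 3 Component estimation via Laguerre smoothing

We begin with the lower bound. Auxiliary results, including the classical facts (C1)–(C8), are in Appendix A.

The hard instance has many labels with expected count just below $\ell/4$. A small perturbation of the remaining prevalences makes even counts slightly more likely than odd ones. This is barely detectable, yet it moves $\bar M_{2n}$ substantially and hardly moves the oracle's report.

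**Theorem 1.** *If $K\to\infty$ and $d=o(\ln K)$, then $R_d(T)\ge(1-o(1))\,r$ for every $T\in\mathcal T$.*

*Proof.* By Lemma 2, it suffices to treat $T=\bar M_{2n}$. Extra information cannot increase the minimax risk, so we may assume $d\ge1$.

Fix $\varepsilon\in(0,1/8)$ and $A>0$. Appendix A.4 constructs a prior on $\mathcal P_k$ with a parameter $\vartheta\in[-A,A]$. By Lemma 5, there are constants $m_0$ and $s>0$ such that

$$\bar M_{2n}=m_0-s\big(\vartheta+o_P(1)\big),\qquad s^2\ge(1-o(1))(1-\varepsilon)(1-4\varepsilon)^2\,r .$$

Let $\hat T$ have worst-case risk $\mathcal R$, and let $\hat\vartheta$ be $(m_0-\hat T)/s$ clipped to $[-A,A]$. Since $|\hat\vartheta-\vartheta|\le2A$,

$$\|\hat\vartheta-\vartheta\|_2\le\sqrt{\mathcal R}/s+o(1).$$

By Lemma 7, up to total variation $o(1)$, the input to $\hat T$ can be simulated from data whose Fisher information about $\vartheta$ is at most $1+o(1)$ (Lemma 5). The loss is bounded, so the van Trees inequality (C8) gives

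$$\|\hat\vartheta-\vartheta\|_2^2\ge(1+\pi^2/A^2)^{-1}-o(1).$$

Hence $\liminf R_d(T)/r\ge(1-\varepsilon)(1-4\varepsilon)^2/(1+\pi^2/A^2)$. Let $\varepsilon\to0$ and $A\to\infty$. ∎

We now match this bound. Under Poisson sampling, $\frac1n\sum_j(-1)^{j-1}j\Phi_j$ is unbiased for $\sum_up_ue^{-2np_u}$. However, a label seen $j$ times contributes $\pm j/n$, so the variance can be large. LUCAN keeps these contributions below about $\ell/(4n)$ at negligible cost in bias.

Let $L_j$ be the Laguerre polynomials. For $K$ large, set

$$x_0=\ell+2\ln\ell,\qquad q=\frac12-\frac1{x_0},\qquad \rho=\frac q{1-q},\qquad D=\Big\lceil \frac{x_0}2+x_0^{2/3}\Big\rceil .$$

Let $\omega_0(x)=\sum_{i<D}\varphi_i((1-q)x)$. Put $\omega(x)=1$ for $x\le x_0$ and $\omega(x)=\omega_0(x)$ for $x>x_0$. Define

$$a_j=q\rho^j\int_0^\infty e^{-qx}L_j(x)\,\omega(x)\,dx,\qquad \mathrm{LUCAN}=\frac1n\sum_{j\ge1}j\,a_{j-1}\Phi_j .\tag{2}$$

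Using $\omega_0$ in place of $\omega$ would give ordinary binomial smoothing. Raising the window to $1$ on $[0,x_0]$ barely changes the coefficients, but it makes the bias small enough for the sharp constant.

**Theorem 2.** *Use $\Phi_1/n-\mathrm{LUCAN}$ to estimate $\mathsf{Obs}$, and $\mathrm{LUCAN}$ to estimate the other targets in $\mathcal T$. As $K\to\infty$, each has worst-case risk at most $(1+o(1))\,r$ over $\mathcal P_k$.*

*Proof.* By Lemma 2, it suffices to treat $\bar M_{2n}$. Put $h(0)=0$, $h(j)=ja_{j-1}$ and $\lambda_u=np_u$, so that $n\cdot\mathrm{LUCAN}=\sum_uh(N_u)$.

*Bias.* By (C7), replacing each $N_u$ by a $\mathrm{Poi}(\lambda_u)$ variable changes the mean of this sum by at most $2\|h\|_\infty$, which is $O(\ell)$ by Lemma 3(a). By Lemma 3(b), the Poisson mean differs from $\sum_u\lambda_ue^{-2\lambda_u}$ by at most

$$CK^{-1/2}\sum_u\min(\lambda_u,1)\le C\sqrt K .$$

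By (C6), $\sum_u\lambda_ue^{-2\lambda_u}$ is within $1$ of $n\bar M_{2n}$. The squared bias of LUCAN is therefore $O(K/n^2)=o(r)$.

*Variance.* At most $K^{1/4}$ labels have $p_u>K^{-1/4}$, and together they contribute $O(K^{1/4}\ell)=o(\sqrt K)$ to the sum. By Lemmas 1 and 3(a), the contribution of the others has variance at most

$$(1+o(1))\sum_u\mathbb E\min(N_u,\ell/4)^2\le(1+o(1))\min\Big(\frac{k\ell^2}{16},\frac{n\ell}4\Big)=(1+o(1))\,n^2r .\qquad∎$$

**Corollary 1.** *If $K\to\infty$ and $d=o(\ln K)$, then $R(T)\sim R_d(T)\sim r$ for every $T\in\mathcal T$. In particular, these risks are asymptotic to*

$$\frac{\ln n}{4n}\ \text{ when } k\ge n,\qquad\qquad \frac{k\ln^2k}{16n^2}\ \text{ when } k\le \frac n{\ln n}.$$

In contrast, Good–Turing estimates $\mathsf{Obs}+\mathsf{Unobs}$ with risk $O(K/n^2)$ (Lemma 2). Each component is thus harder to estimate than the sum, by a factor of order at least $\ln n$ in the first regime and at least $\ln^2k$ in the second.

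The condition on $d$ cannot be weakened to $d=O(\ln K)$.

**Theorem 3.** *If $K\ge2$ and $d\ge2\ln K$, then $R_d(T)\le CK/n^2$ for every $T\in\mathcal T$, where $C$ is an absolute constant.*

*Proof.* Let $Q(\lambda)=\frac13\sum_{i<d}(2/3)^iL_i(\lambda/2)$. By (C2), the full series equals $e^{-\lambda}$, so (C1) gives $|Q(\lambda)-e^{-\lambda}|\le(2/3)^de^{\lambda/4}$.

The estimator $\hat T=\sum_{u\in U}p_uQ(np_u)$ is a linear combination of $S_1,\dots,S_d$. Since $\|\mathbf 1_{N_u=0}\|_2\le e^{-np_u/2}$, Minkowski's inequality and (C6) give

$$\|\hat T-\mathsf{Unobs}\|_2\le\frac1n+(2/3)^d\sum_up_ue^{-np_u/4}\le\frac1n+(2/3)^d\,\frac{2K}n\le\frac{3\sqrt K}n .$$

Lemma 2 covers the other targets. ∎

## 4 Assessing SENECA's components against the bound

We use two distributions from SENECA's benchmark, with $k=n$.

**Proposition 1.** *Evaluate (1) at the oracle values $m=M(X^n)$ and $\upsilon=|U|$. As $n\to\infty$, the following limits hold in probability.*

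- *For the uniform distribution on $n$ labels, the first estimate tends to $0.210\ldots$, while $\mathsf{Obs}\to0.232\ldots$.*
- *For $n$ even, give half of the $n$ labels prevalence $\frac1{2n}$ and half prevalence $\frac3{2n}$. The second estimate tends to $0.147\ldots$, while $\mathsf{Unobs}\to0.129\ldots$.*

*Proof.* Changing one draw changes $|U|$ and each $\Phi_j$ by at most $2$. So $|U|/n$ and $\Phi_j/n$ concentrate about their means. By (3) below, so do $M(X^n)$ and both components.

In the uniform case, $\Phi_j/n\to\varphi_j(1)$ and $1-m\to c=1-e^{-1}$. Terms of (1) with $j>j_0$ total at most $e^{-(1-m)j_0}$. The first estimate therefore tends to

$$c\sum_jj\varphi_j(1)e^{-cj}=c\exp(e^{-c}-1-c),$$

whereas $\mathsf{Obs}\to e^{-1}-e^{-2}$.

In the second case, $m\to m_*=\frac14e^{-1/2}+\frac34e^{-3/2}$ and $\upsilon/n\to\upsilon_*=\frac12(e^{-1/2}+e^{-3/2})$. The second estimate tends to $m_*e^{-m_*/\upsilon_*}$, whereas $\mathsf{Unobs}\to\frac14e^{-1}+\frac34e^{-3}$. ∎

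## 5 Discussion

### 5.1 Conclusion

For $k\ge n$, the worst-case risk of SENECA's component estimates stays bounded away from zero, even with oracle inputs. It can be reduced to $(1+o(1))\ln n/(4n)$ and no further. Perfect support size estimation does not change this limit. Neither does an exact fit to any fixed number of moments of the unobserved prevalences.

### 5.2 Limitations and future work

Theorems 1 and 2 are asymptotic and worst-case, so they do not contradict SENECA's experiments at $n=10$ or $20$. We ran no simulations. We do not bound the error of the fixed point or of the entropy estimate, because errors in the two components can cancel, as ours do. The exact risk when $d/\ln K$ tends to a constant in $(0,2)$ remains open.

## Appendix A: Auxiliary results

### A.1 Classical facts

Let $J_0$ be the Bessel function of order zero. For $x,\lambda\ge0$, the following hold (Szegő, 1975, §§5.1, 5.4, 7.21).

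- **(C1)** $|L_j(x)|\le e^{x/2}$ and $|J_0(x)|\le1$.
- **(C2)** $\sum_jy^jL_j(x)=(1-y)^{-1}e^{-xy/(1-y)}$ for $|y|<1$.
- **(C3)** $\sum_j\varphi_j(\lambda)L_j(x)=J_0(2\sqrt{\lambda x})$.
- **(C4)** $\int_0^\infty\varphi_j(\lambda)J_0(2\sqrt{\lambda x})\,d\lambda=e^{-x}L_j(x)$.
- **(C5)** $\int_0^\infty\varphi_i(x)L_j(x)\,dx=(-1)^j\binom ij$, by Rodrigues' formula.

We also use three standard estimates.

- **(C6)** $0\le e^{-np}-(1-p)^n\le np^2e^{-np}$ for $p\in[0,1]$.
- **(C7)** $d_{TV}(\mathrm{Bin}(n,p),\mathrm{Poi}(np))\le p$ (Barbour & Hall, 1984). Also, $d_{TV}(\mathrm{Poi}(a),\mathrm{Poi}(a'))\le|\sqrt a-\sqrt{a'}|$, by the Hellinger bound.
- **(C8)** Let $\vartheta$ have density $A^{-1}\cos^2(\pi\vartheta/2A)$ on $[-A,A]$. Suppose the data have a probability mass function that is smooth in $\vartheta$, with Fisher information at most $I$. Then every estimator, randomized or not, satisfies $\mathbb E(\hat\vartheta-\vartheta)^2\ge(I+\pi^2/A^2)^{-1}$ (Gill & Levit, 1995).

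### A.2 Results supporting the reduction to one target

**Lemma 1.** *Let $h$ be bounded with $h(0)=0$. Let $V$ be a set of labels with $0<p_u\le\alpha\le1/2$. Then*

$$\operatorname{Var}\sum_{u\in V}h(N_u)\le(1+4\alpha)\sum_{u\in V}\operatorname{Var}h(N_u).$$

*Proof.* By bounded convergence, we may assume $V$ is finite. Let

$$Z_{u,i}=\frac{\mathbf 1_{X_i=u}-p_u}{\sqrt{p_u(1-p_u)}},\qquad \beta_u^2=\frac{p_u}{1-p_u}\le2p_u\le1 .$$

For $u\ne v$, we have $\mathbb EZ_{u,i}Z_{v,i}=-\beta_u\beta_v$. Following Hoeffding (1948), expand

$$h(N_u)-\mathbb Eh(N_u)=\sum_{\emptyset\ne I\subseteq\{1,\dots,n\}}c_{u,I}\prod_{i\in I}Z_{u,i}.$$

Terms with different $I$ are orthogonal, and $\operatorname{Var}h(N_u)=\sum_Ic_{u,I}^2$. A set $I$ of size $t$ contributes

$$\sum_uc_{u,I}^2+(-1)^t\Big[\Big(\sum_uc_{u,I}\beta_u^t\Big)^2-\sum_uc_{u,I}^2\beta_u^{2t}\Big]$$

to the variance of the sum. For odd $t$, this is at most $(1+2\alpha)\sum_uc_{u,I}^2$. For even $t$, Cauchy–Schwarz and $\sum_u\beta_u^4\le4\alpha$ bound it by $(1+4\alpha)\sum_uc_{u,I}^2$. Sum over $I$. ∎

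**Lemma 2.** *For $P\in\mathcal P_k$, each of the following has root mean square at most $C\sqrt K/n$:*

$$\mathsf{Unobs}-\bar M_{2n},\qquad M(X^{2n})-\bar M_{2n},\qquad \frac{\Phi_1}n-\bar M_n,\qquad \mathsf{Obs}-\Big(\frac{\Phi_1}n-\bar M_{2n}\Big).$$

*Consequently, an estimator of one target in $\mathcal T$ yields an estimator of any other, with root-mean-squared error larger by at most $O(\sqrt K/n)=o(\sqrt r)$.*

*Proof.* The events $\{N_u=0\}$ are pairwise negatively correlated, because $1-p_u-p_v\le(1-p_u)(1-p_v)$. So for weights $w_u\ge0$,

$$\operatorname{Var}\sum_uw_u\mathbf 1_{N_u=0}\le\sum_uw_u^2e^{-np_u}.\tag{3}$$

The first two quantities are centered, and $\sum_up_u^2e^{-np_u}\le n^{-2}\sum_u\min(1,np_u)\le K/n^2$. This proves the first two bounds.

The third quantity has mean $\sum_up_u^2(1-p_u)^{n-1}\le1/n$. At most one label has $p_u>1/2$, so Lemma 1 bounds the standard deviation of $\Phi_1$ by $1+\sqrt{3K}$. The fourth bound follows from $\mathsf{Obs}=\bar M_n-\mathsf{Unobs}$. ∎

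### A.3 Results supporting the upper bound

**Lemma 3.** *Let $h(0)=0$ and $h(j)=ja_{j-1}$, with $a_j$ as in (2). As $K\to\infty$:*

*(a) $|h(j)|\le(1+o(1))\min(j,\ell/4)$, uniformly in $j$.*

*(b) $\big|\sum_j\varphi_j(\lambda)h(j)-\lambda e^{-2\lambda}\big|\le CK^{-1/2}\min(\lambda,1)$ for all $\lambda\ge0$.*

*Proof.* (a) We have $e^{-qx}\varphi_i((1-q)x)=(1-q)^i\varphi_i(x)$. So (C5) gives

$$q\rho^j\int_0^\infty e^{-qx}L_j(x)\omega_0(x)\,dx=(-1)^j\sum_{i<D}\binom ijq^{j+1}(1-q)^{i-j}=(-1)^j\,\mathbb P(\mathrm{Bin}(D,q)>j).$$

The difference $\omega-\omega_0$ vanishes beyond $x_0$. On $[0,x_0]$ it lies between $0$ and

$$\mathbb P\big(\mathrm{Poi}(x_0/2+1)\ge D\big)\le e^{-cx_0^{1/3}}$$

for an absolute constant $c>0$. On that interval, (C1) gives $e^{-qx}|L_j(x)|\le e$. Hence $a_j$ differs from the signed binomial tail by at most $ex_0e^{-cx_0^{1/3}}\rho^j$.

Also, $j\rho^{j-1}\le(1-\rho)^{-1}\le x_0/2$. By Markov's inequality, uniformly in $j\ge1$,

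$$|h(j)|\le j\,\mathbb P(\mathrm{Bin}(D,q)\ge j)+o(1)\le\min(j,Dq)+o(1).$$

Finally, $Dq=(1+o(1))\ell/4$.

(b) By (C1), and since $\omega(x)e^{(1/2-q)x}$ is integrable, we may exchange sum and integral. Then (C3) gives

$$\sum_j\varphi_j(\lambda)h(j)=\lambda\sum_j\varphi_j(\lambda)a_j=\lambda e^{-(1-\rho)\lambda}\int_0^\infty qe^{-qx}J_0(2\sqrt{\rho\lambda x})\,\omega(x)\,dx .$$

If $\omega$ is replaced by $1$, the integral equals $e^{-\rho\lambda/q}=e^{-(1+\rho)\lambda}$, by (C4) with $j=0$. The right side then becomes $\lambda e^{-2\lambda}$.

This replacement changes the integral by at most $e^{-qx_0}=eK^{-1/2}/\ell$. The claim follows from $\lambda e^{-(1-\rho)\lambda}\le\min(\lambda,x_0/2)$. ∎

### A.4 Results supporting the lower bound

Fix $\varepsilon\in(0,1/8)$ and $A>0$. Constants in the rest of the appendix may depend on both, and $K$ is large. Assume $1\le d=o(\ell)$, so that $e^{Cd}=K^{o(1)}$. Put

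$$\nu=\Big(\frac14-\varepsilon\Big)\ell,\qquad \eta=K^{-\varepsilon^2/2},\qquad b=1+\frac1\ell .$$

Note that $e^{-\nu/2}\le K^{-1/16}\le\eta$.

**Lemma 4.** *There is a function $\Delta$ on $(0,\infty)$ with $\int\Delta=0$ and $|\Delta(\lambda)|\le CK^{1/2-\varepsilon}e^{-\lambda/\ell}$, such that*

$$\Delta_j:=\int_0^\infty\varphi_j(\lambda)\Delta(\lambda)\,d\lambda=(-1)^j\varphi_j(\nu)+e_j,\qquad |e_j|\le C\eta b^{-j}.$$

*Proof.* Let $Y=(Z_1+2\sqrt{b\nu})^2+Z_2^2$, where $Z_1,Z_2$ are independent standard normals. This noncentral chi-square variable has density $\sum_i\varphi_i(2b\nu)\cdot\frac12\varphi_i(y/2)$. By (C5) and Poisson thinning,

$$2\,\mathbb E\big[e^{-Y/2}L_j(Y)\big]=(-1)^j\sum_i\varphi_i(2b\nu)\binom ij2^{-i}=(-1)^j\varphi_j(b\nu)=(-1)^jb^je^{-\nu/\ell}\varphi_j(\nu).\tag{4}$$

This identity is familiar in quantum optics as an overlap of Wigner functions (Cahill & Glauber, 1969). We truncate it at $y_0=(1-2\varepsilon)\ell$.

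For large $K$,

$$\sqrt{y_0}-2\sqrt{b\nu}=\sqrt{(1-2\varepsilon)\ell}-\sqrt{(1-4\varepsilon)(\ell+1)}\ge\varepsilon\sqrt\ell .$$

Hence $\mathbb P(Y>y_0)\le\mathbb P(Z_1^2+Z_2^2>\varepsilon^2\ell)=\eta$. Define

$$\Delta^\circ(\lambda)=2b\,e^{(\nu-\lambda)/\ell}\;\mathbb E\big[e^{Y/2}J_0(2\sqrt{b\lambda Y})\,\mathbf 1_{Y\le y_0}\big].$$

By (C1), $|\Delta^\circ(\lambda)|\le CK^{1/2-\varepsilon}e^{-\lambda/\ell}$. Since $\varphi_j(\lambda)e^{-\lambda/\ell}=b^{-j}\varphi_j(b\lambda)$, (C4) gives

$$\int\varphi_j\Delta^\circ=2e^{\nu/\ell}b^{-j}\,\mathbb E\big[e^{-Y/2}L_j(Y)\mathbf 1_{Y\le y_0}\big].$$

By (4) and (C1), this differs from $(-1)^j\varphi_j(\nu)$ by at most $C\eta b^{-j}$. Summing over $j$ gives $|\int\Delta^\circ|\le e^{-2\nu}+C\eta\ell\le C\eta\ell$.

Set $\Delta(\lambda)=\Delta^\circ(\lambda)-\big(\int\Delta^\circ\big)\,\ell^{-1}e^{-\lambda/\ell}$. Since $\int\varphi_j(\lambda)\ell^{-1}e^{-\lambda/\ell}\,d\lambda=\ell^{-1}b^{-j-1}$, all the claims hold. ∎

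For $|z|<b$, define

$$F(z)=\int_0^\infty e^{-(1-z)\lambda}\Delta(\lambda)\,d\lambda=e^{-\nu(1+z)}+\sum_je_jz^j .$$

Lemma 4 gives

$$|F'(z)+\nu e^{-\nu(1+z)}|\le C\eta\ell^2\ \ (|z|\le1),\qquad\qquad |F(z)|\le C\eta\ \ (|z|\le\tfrac12).\tag{5}$$

**The prior.** Set

$$n'=n+n^{2/3},\qquad \kappa=\frac n{n'},\qquad k_0=\Big\lfloor(1-\varepsilon)\min\Big(k,\frac n\nu\Big)\Big\rfloor,\qquad k_1=\lceil k_0\eta^{1/2}\rceil .$$

Then $K/\ell\le k_0\le K$ and $dk_1=o(k_0)$. Draw $\vartheta$ from the density in (C8), and put $\theta=\vartheta/\sqrt{k_0}$. Each label receives a *rate* $\lambda_u>0$ and the prevalence $p_u=\lambda_u/n'$. There are three kinds of label.

1. There are $k_0$ *main* labels. Given $\theta$, their rates are IID from
$$G_\theta=(1-\eta)\,\delta_\nu+\big(\eta\,\ell^{-1}e^{-\lambda/\ell}+\theta\Delta(\lambda)\big)\,d\lambda .$$
2. For each type $t=1,\dots,d$, there are $k_1$ *masking* labels. Their rates are independent of each other, of $\vartheta$ and of the main rates. Type $t$ has density proportional to $e^\lambda\sin^2(\pi\lambda)$ on $[2t-1,2t]$.
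3. One *slack* label has rate $n'-\Lambda$, where $\Lambda$ is the sum of all other rates.

We have $|\theta\Delta(\lambda)|\le C\sqrt\ell\,K^{-\varepsilon}e^{-\lambda/\ell}\le\eta\ell^{-1}e^{-\lambda/\ell}$. So $G_\theta$ is a probability measure, and its continuous part has density at most $2\eta\ell^{-1}e^{-\lambda/\ell}$. The number of labels is $(1+o(1))k_0\le k$.

Let $\mathcal G$ be the event $\Lambda\le(1-\varepsilon/2)n$. Outside $\mathcal G$, we take $P$ to be a point mass instead. Finally, let $g_\theta(j)=\int\varphi_j\,dG_\theta$.

**Lemma 5.** *The prior has the following properties.*

*(a) $\Lambda=\Lambda_0+o_P(\sqrt n)$ for a constant $\Lambda_0\le(1-\varepsilon+o(1))n$. In particular, $\mathbb P(\mathcal G)\to1$.*

*(b) $\bar M_{2n}=m_0-s(\vartheta+o_P(1))$ for a constant $m_0$, where $s=\nu\sqrt{k_0}/n$. Moreover, $s^2\ge(1-o(1))(1-\varepsilon)(1-4\varepsilon)^2r$.*

*(c) A sample of $k_0$ IID draws from $g_\theta$ has Fisher information at most $1+o(1)$ about $\vartheta$, uniformly on $[-A,A]$.*

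*Proof.* (a) Let $\Lambda_0$ be the mean of $\Lambda$ at $\theta=0$. Then

$$\Lambda_0\le k_0(\nu+\eta\ell)+2d^2k_1=(1+o(1))k_0\nu .$$

Given $\theta$, the mean of $\Lambda$ is $\Lambda_0+k_0\theta F'(1)$. By (5), this is $\Lambda_0+o(\sqrt{k_0})$. The conditional variance is at most $C\eta\ell^2k_0+dk_1=o(k_0)$. Since $k_0\le n$, the claim follows.

(b) On $\mathcal G$, the slack label contributes an exponentially small amount. So (C6) gives

$$n'\bar M_{2n}=\sum_{u\text{ not slack}}\lambda_ue^{-2\kappa\lambda_u}+O(1).$$

Given $\theta$, the summands are independent and bounded by $1$, so their sum has variance $O(k_0)$. Its mean is a constant plus $k_0\theta F'(1-2\kappa)$.

Since $\nu(1-\kappa)\to0$, (5) gives $F'(1-2\kappa)=-(1+o(1))\nu$. Dividing by $n'$ and using $\nu\to\infty$ proves the expansion. The bound on $s^2$ follows from the definitions of $k_0$ and $\nu$.

(c) We have $g_0(j)=(1-\eta)\varphi_j(\nu)+\eta\ell^{-1}b^{-j-1}$ and $g_\theta(j)=g_0(j)+\theta\Delta_j$. Lemma 4 gives $|\Delta_j|\le C\ell\,g_0(j)$, so $g_\theta=(1+o(1))g_0$ uniformly.

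The information about $\vartheta$ in $k_0$ draws equals $\sum_j\Delta_j^2/g_\theta(j)$. By Cauchy–Schwarz, applied to each term,

$$\sum_j\frac{\Delta_j^2}{g_0(j)}\le\sum_j\frac{\varphi_j(\nu)}{1-\eta}+\sum_j\frac{e_j^2}{\eta\ell^{-1}b^{-j-1}}\le\frac1{1-\eta}+C\eta\ell^2=1+o(1).\qquad∎$$

### A.5 Results supporting the oracle bound

The oracle reports exact real numbers, which could in principle encode $\vartheta$. The masking labels prevent this by smoothing all $d$ power sums at once. The averaging step in the next proof is the one behind Stam's (1959) inequality.

**Lemma 6.** *For $t\le d$ and $a\le B$, let $\xi_{t,a}$ be independent, with density $2\sin^2(\pi\xi)$ on $[2t-1,2t]$. Let $H=\big(\sum_{t,a}\xi_{t,a}^{\,i}/i!\big)_{i=1}^d$. Then for every $v\in\mathbb R^d$,*

$$d_{TV}(H,H+v)\le e^{Cd}\,\|v\|_\infty/\sqrt B .$$

*Proof.* Consider one block $\xi=(\xi_1,\dots,\xi_d)$, corresponding to a fixed $a$. Let $\mathcal L$ be the linear functional on polynomials of degree less than $d$ with $\mathcal L\big(x^{i-1}/(i-1)!\big)=v_i$. Put

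$$w_t(\xi)=\mathcal L\Big(\prod_{t'\ne t}\frac{x-\xi_{t'}}{\xi_t-\xi_{t'}}\Big).$$

Lagrange interpolation gives $\sum_tw_t\,\xi_t^{i-1}/(i-1)!=v_i$ for each $i$. In other words, the derivative of $H$ along the vector field $w$ is $v$.

We next bound $w$. Since $|\mathcal L(x^j)|\le\|v\|_\infty\int_0^\infty x^je^{-x}dx$,

$$\Big|\mathcal L\prod_{t'\ne t}(x-\xi_{t'})\Big|\le\|v\|_\infty\int_0^\infty(x+2d)^{d-1}e^{-x}dx\le\|v\|_\infty\,e^{2d}(d-1)!\,.$$

Since $|\xi_t-\xi_{t'}|\ge|t-t'|$, the denominator has absolute value at least $(t-1)!(d-t)!\ge2^{-d}(d-1)!$. Hence $|w_t|\le(2e^2)^d\|v\|_\infty$. Only the denominator depends on $\xi_t$, so $|\partial_tw_t|\le d\,|w_t|$.

Define

$$\zeta=\sum_t\big(\partial_tw_t+2\pi\cot(\pi\xi_t)\,w_t\big).$$

Since $\|\cot(\pi\xi_t)\|_2=1$, we have $\|\zeta\|_2\le e^{Cd}\|v\|_\infty$. Let $\zeta_a$ be the copy of $\zeta$ for block $a$.

The densities vanish at their endpoints. So for smooth bounded $f$, integration by parts in block $a$ gives

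$$\mathbb E\,\partial_vf(H+\tau v)=-\mathbb E\big[f(H+\tau v)\,\zeta_a\big].$$

Taking $f=1$ shows that the $\zeta_a$ are centered, and they are independent. Averaging over $a$ bounds the left side in absolute value by $\|f\|_\infty\|\zeta\|_2/\sqrt B$. Integrate over $\tau\in[0,1]$ and take the supremum over $|f|\le1$. ∎

**Lemma 7.** *Under the prior, the joint law of $(\vartheta,X^n,S_0,\dots,S_d)$ is within total variation $o(1)$ of a law of the following form. First draw $\vartheta$. Then take $k_0$ IID draws from $g_\theta$. Finally, produce $(X^n,S_0,\dots,S_d)$ from these draws by a randomized map that does not depend on $\vartheta$.*

*Proof.* With probability $1-o(1)$, the event $\mathcal G$ holds and the slack label is observed. In that case $S_0$ is a function of $X^n$, because the number of labels is fixed. The remaining power sums are a fixed rescaling of $W+W'$, where

$$W_i=\sum_{u\in U,\ u\text{ main}}\frac{\lambda_u^i}{i!},\qquad W'_i=\sum_{u\in U,\ u\text{ masking}}\frac{\lambda_u^i}{i!},\qquad 1\le i\le d .$$

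**Step 1: $W$ is nearly constant.** Let $\bar W_i=\sum_{u\text{ main}}\lambda_u^ie^{-\kappa\lambda_u}/i!$. Condition on rates in $\mathcal G$. By (C6), the mean of $W_i$ differs from $\bar W_i$ by at most

$$\sum_up_u\frac{\lambda_u^{i+1}e^{-\kappa\lambda_u}}{i!}\le(i+1)\kappa^{-i-1}=K^{o(1)}.$$

Since $\lambda^i/i!\le8^ie^{\lambda/8}$ and $\kappa\ge3/4$,

$$\int\Big(\frac{\lambda^i}{i!}\Big)^2e^{-\kappa\lambda}\,dG_\theta\le64^d\int e^{-\lambda/2}\,dG_\theta\le3\cdot64^d\,\eta .$$

By (3), the expected conditional variance of $W_i$ on $\mathcal G$ is therefore at most $K^{o(1)}k_0\eta$. The same bound holds for $\operatorname{Var}(\bar W_i\mid\theta)$.

Next, $\mathbb E[\bar W_i\mid\theta]=c_i+k_0\theta F^{(i)}(1-\kappa)/i!$ for a constant $c_i$. Apply Cauchy's estimate on the circle of radius $1/4$ about $1-\kappa$. By (5), the second term is at most $C4^d\sqrt{k_0}\,\eta$ in absolute value.

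Chebyshev's inequality and a union bound over $i\le d$ now give

$$\mathbb P\big(\|W-c\|_\infty\le\sqrt{k_0}\,\eta^{2/5}\big)\to1 .\tag{6}$$

**Step 2: the slack count is uninformative.** Take a $\mathrm{Poi}(n')$ number of draws from $P$. With probability $1-o(1)$ there are at least $n$, and we let $X^n$ be the first $n$. On $\mathcal G$, an equivalent procedure is to draw an independent $\mathrm{Poi}(\lambda_u)$ count for each label and arrange the draws in uniformly random order. We use this procedure for the main and masking counts outside $\mathcal G$ as well, at a cost of $o(1)$ in total variation.

Now replace the slack count, which is $\mathrm{Poi}(n'-\Lambda)$, by an independent $\mathrm{Poi}(n'-\Lambda_0)$ count. We have $n'-\Lambda_0\ge\varepsilon n/2$. By (C7) and Lemma 5(a), the joint law of all variables changes by $o(1)$. In particular, (6) still holds.

**Step 3: masking hides $W-c$.** Each masking label has Poisson count zero with probability at least $e^{-2d}$. So with probability $1-o(1)$, every type has at least

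$$B=\lfloor k_1e^{-2d}/2\rfloor=K^{-o(1)}k_0\eta^{1/2}$$

labels with count zero. Call the first $B$ such labels of each type *hidden*. All of them lie in $U$.

Condition on every variable except the hidden rates. This fixes $\vartheta$, $X^n$ and $W$. The zero counts cancel the factor $e^\lambda$ in the masking densities, so the hidden rates have exactly the law in Lemma 6. Thus $W'$ is a fixed vector plus $H$.

By Lemma 6 and (6), replacing $W+W'$ by $c+W'$ changes the joint law of $\vartheta$ and the estimator's input by at most

$$o(1)+K^{o(1)}\eta^{2/5-1/4}=o(1).$$

After these changes, the input is generated from the main counts, together with the masking rates and counts, the slack count and the randomness used for ordering. All of these extra variables are independent of $\vartheta$ and the main counts. Given $\vartheta$, the main counts are $k_0$ IID draws from $g_\theta$, as required. ∎
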